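# When Can Optimal Transmission over an Additive-Noise Channel Be Partly Uncoded?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sending an IID real source of finite variance, under mean squared error and at any bandwidth ratio, over a power-limited additive-noise channel whose inputs lie in a closed set. The noise is Gaussian noise plus an independent finite-variance interference whose characteristic function has no real zeros. The Shannon limit $D^*$ is assumed positive. Call a scheme *digital* if the receiver can recover the transmitted waveform with vanishing mean squared error. We show that a non-digital asymptotically optimal scheme exists if, and only if, three conditions hold: the noise is Gaussian; all real inputs are allowed; and the source is the sum of a variance-$D^*$ Gaussian and an independent variable whose law dominates a positive multiple of a nondegenerate Gaussian law. In every other case all optimal schemes are digital, and a second receiver with weaker Gaussian noise gains nothing.

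## I. Introduction

A quantizer followed by a channel code conveys a memoryless source over a memoryless channel with the least possible distortion [1]. For a Gaussian source and a Gaussian channel of equal bandwidths, scaling the source does equally well [2]. Bross, Lapidoth, and Tinguely [3] joined these two solutions by a continuum of optimal superpositions of a coded and an uncoded signal. (For unequal bandwidths see [4], [5].) An uncoded part is valuable because it lets the distortion fall when the channel is better than planned.

Here we determine which sources and channels admit such a part at no cost, for squared error and the additive-noise channels of Section II. Within this class, the continuum of [3] characterizes the Gaussian channel. It disappears under any peak limit, any finite constellation, or any non-Gaussian interference. It also disappears if the source is uniform, Laplacian, or discrete (with $D^*>0$). In these cases digital transmission is necessary for optimality.

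This question differs from that of Gastpar, Rimoldi, and Vetterli [6], who determine when a *symbol-by-symbol* code is optimal. It also differs from that of Minero, Lim, and Kim [7], who construct hybrid codes for general sources and channels. Our converse covers arbitrary block codes. The closest converses we know are the source-broadcast bounds of [8]–[10], which limit the improvement at a better receiver. We know of no earlier result that identifies, for the present class, when no improvement is possible.

The converse rests on a conflict between two facts. Optimality forces the effect of a Gaussian perturbation of variance $u$ to be of order at most $u$. But optimal inputs and reconstructions are usually discrete [11]–[13], and a discrete function of a Gaussian vector is more sensitive than that [14]. The difficulty is that the posterior of the source is at best Gaussian up to a divergence sublinear in the blocklength. We handle this with stochastic localization [15] and a weak side observation, an idea known as pinning [16].

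## II. Some Definitions

Logarithms are natural, and $\operatorname{mmse}(\mathbf A|U)=\mathsf E\|\mathbf A-\mathsf E[\mathbf A|U]\|^2$. The channel is
$$Y_j=x_j+Z_j,\qquad Z_j=G_j+J_j .$$
The $G_j$ are IID $\mathcal N(0,N)$ with $N>0$. The $J_j$ are IID, independent of the $G_j$, and have finite variance and a characteristic function without real zeros. This allows $J=0$, and every infinitely divisible law or Gaussian scale mixture of finite variance.

The inputs lie in a closed set $\mathcal X\subseteq\mathbb R$ with at least two points, one of which satisfies $x^2<P$. The capacity
$$C=\sup\{I(X;X+Z):X\in\mathcal X,\ \mathsf EX^2\le P\}$$
is then positive and finite.

The source is IID with law $P_S$ of finite positive variance, and has squared-error rate-distortion function $R(\cdot)$. Fix a bandwidth ratio $b>0$ with $bC<\lim_{D\downarrow0}R(D)$. This is no restriction if $P_S$ has a density. Define $D^*>0$ by $R(D^*)=bC$.

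A scheme maps $\mathbf S\in\mathbb R^k$, possibly at random, to $\mathbf X\in\mathcal X^n$ with $\mathsf E\|\mathbf X\|^2\le nP$. It maps the output $\mathbf Y$ to $\hat{\mathbf S}\in\mathbb R^k$. A sequence of schemes with $k\to\infty$ and $n/k\to b$ is *optimal* if
$$D_k:=k^{-1}\mathsf E\|\mathbf S-\hat{\mathbf S}\|^2\to D^*,$$
and *digital* if $\operatorname{mmse}(\mathbf X|\mathbf Y)=o(n)$.

**Theorem 1.** *Under these assumptions, an optimal sequence that is not digital exists if, and only if, both of the following hold.*

*(i) $Z$ is Gaussian and $\mathcal X=\mathbb R$.*

*(ii) $S$ is distributed as $T+\sqrt{D^*}N_0$, where $N_0$ is a standard Gaussian independent of $T$, and $P_T\ge\alpha\,\mathcal N(0,\tau)$ as measures for some $\alpha,\tau>0$.*

*Moreover, every optimal digital sequence satisfies $\operatorname{mmse}(\hat{\mathbf S}|\mathbf X)=o(n)$.*

Thus, unless (i) and (ii) hold, the receiver of an optimal scheme learns the transmitted waveform, and the transmitter knows the reconstruction in advance.

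A Gaussian source always satisfies (ii). Discrete, bounded, and Laplacian sources never do, since (ii) implies a positive analytic density. An equal mixture of $\mathcal N(\pm1,\sigma^2)$ satisfies (ii) exactly when $D^*<\sigma^2$.

**Corollary 2.** *Let a second receiver observe $\mathbf X$ in IID Gaussian noise of variance $N'\in(0,N)$. Some optimal sequence gives it a limiting distortion below $D^*$ if, and only if, (i) and (ii) hold.*

For the "only if" part, call the second output $\mathbf Y'$ and take its noise independent of $\mathbf Z$. A digital sequence has
$$I(\mathbf S;\mathbf Y')\le I(\mathbf S;\mathbf Y)+I(\mathbf X;\mathbf Y'|\mathbf Y)\le nC+\frac{\operatorname{mmse}(\mathbf X|\mathbf Y)}{2N'}=nC+o(n).\tag{1}$$
The "if" parts of both statements are proved next.

## III. The Proposed Scheme

Assume (i) and (ii). Normalize the noise to $\mathcal N(0,1)$, so that $N'<1$, and write $D=D^*$. The scheme isolates a Gaussian part of the source and superimposes it on a codeword, in the spirit of [3], [5].

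A narrower centered Gaussian law is dominated by a multiple of a wider one. We may therefore assume $\alpha<\min(1,b)$ and $\tau/D<P$. Write $P_T=\alpha\mathcal N(0,\tau)+(1-\alpha)\nu$, and define a pair $(U,S)$ as follows.

- With probability $\alpha$, let $U=*$ and $S\sim\mathcal N(0,\tau+D)$.
- Otherwise, let $U\sim\nu$ and $S\sim\mathcal N(U,D)$.

Then $S\sim P_S$. By (ii) the Shannon lower bound $R(D)=h(S)-\frac12\log(2\pi eD)$ is tight, so
$$I(S;U)=bC-\tfrac\alpha2\log(1+\tau/D).$$

Fix $\delta>0$ and draw $e^{k(I(S;U)+\delta)}$ codewords IID from $P_U$. Consider the ideal law in which an index $M$ is uniform and $\mathbf S$ is generated from the $M$-th codeword through $P_{S|U}$. By the soft-covering lemma [17], the ideal law of $\mathbf S$ is within expected total variation $o(1)$ of $P_S^k$. The encoder draws $M$ from its ideal posterior given $\mathbf S$, so we may compute probabilities under the ideal law. Under it, the source symbols at the starred positions are IID $\mathcal N(0,\tau+D)$ given $M$. With probability tending to one, there are $\alpha k+o(k)$ of them.

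Take $n=\lceil(b+2\delta/C)k\rceil$ and $m=\lfloor\alpha k\rfloor$. Scale the first $m$ starred symbols to power $\tau/D$, padding with independent Gaussians if necessary. Add them to the first $m$ symbols of a channel codeword that carries $M$. The codeword has power just below $P-\tau/D$ on these symbols and just below $P$ on the others.

The added symbols act as independent Gaussian noise. The codeword can thus carry nearly
$$nC-\tfrac m2\log(1+\tau/D)=k\bigl(I(S;U)+2\delta\bigr)+o(k)$$
nats, and $M$ is decoded reliably.

The receiver subtracts the codeword. It estimates each unstarred symbol by $U_i$, with error variance $D$. It estimates each transmitted starred symbol linearly, with error variance $(\tau+D)/(1+\tau/D)=D$. The remaining $o(k)$ symbols are estimated by zero.

The second receiver also decodes $M$. Its error variance on the starred symbols is
$$\frac{\tau+D}{1+\tau/(DN')}<D .$$

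The empirical distortions converge in probability to the corresponding averages, and $\|\mathbf X\|^2\le nP$ with probability tending to one. Send zero when the latter fails. Project the reconstructions onto the ball of squared radius $k(\mathsf ES^2+1)$. Since $\|\mathbf S\|^2/k$ is uniformly integrable, the same distortion bounds then hold in expectation.

Finally, fix a good realization of the codebooks and of the encoder's randomness, and let $\delta\to0$ slowly. The resulting deterministic sequence is optimal and gives the second receiver a distortion below $D^*$. By (1), it is not digital. ∎

## IV. Some Properties of Optimal Schemes

From now on fix an optimal sequence and scale so that $N=1$. The letter $K$ denotes constants independent of the blocklength.

Let $(\bar S,\bar T)$ be $(S_i,\hat S_i)$ at a uniformly drawn position $i$, and let $\bar X$ be $X_j$ at a uniformly drawn position $j$. It suffices to argue along subsequences. We therefore assume that $(\bar S,\bar T)$ and $\bar X$ converge in law, to $(S,T)$ and $X$.

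All the terms in
$$kR(D_k)\le I(\mathbf S;\mathbf Y)\le I(\mathbf X;\mathbf Y)\le nI(\bar X;\bar X+Z)\le nC$$
equal $nC+o(n)$. In particular $I(\mathbf X;\mathbf Y|\mathbf S)=o(n)$.

By Csiszár's dual formula [18, Thm. 2.3], there are $\lambda>0$ and a function $\omega$ such that $R(D^*)=\mathsf E\omega(S)-\lambda D^*$ and
$$c(t):=\mathsf E\,e^{\omega(S)-\lambda(S-t)^2}\le1\qquad(t\in\mathbb R).$$
Define the probability laws $Q_t(ds)=c(t)^{-1}e^{\omega(s)-\lambda(s-t)^2}P_S(ds)$, and put
$$\varepsilon_k=\mathsf E\,D\Bigl(P_{\mathbf S|\mathbf Y}\Big\|\prod_iQ_{\hat S_i}\Bigr).$$
Expanding the divergence gives
$$\varepsilon_k+k\,\mathsf E\log\frac1{c(\bar T)}=I(\mathbf S;\mathbf Y)-k\mathsf E\omega(S)+\lambda kD_k=o(n).\tag{2}$$
Both terms on the left are nonnegative, so each is $o(n)$.

Call a set *discrete* if it has no finite accumulation point. The next lemma uses the analyticity arguments of [11]–[13].

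**Lemma 3.** *The sequences $\bar T^2$ and $\bar X^2$ are uniformly integrable. Moreover:*

*(a) Either $T$ has discrete support, or $Q_t=\mathcal N(t,D^*)$ for all $t$ and $S-T$ is $\mathcal N(0,D^*)$ and independent of $T$.*

*(b) Either $X$ has discrete support, or (i) holds.*

*Proof.* Lower semicontinuity gives $I(S;T)\le bC$, so $\mathsf E(S-T)^2\ge D^*=\lim D_k$. By Fatou's lemma equality holds. Hence $(\bar S-\bar T)^2$ is uniformly integrable, and so is $\bar T^2$.

The function $e^{\lambda t^2}c(t)$ is the Laplace transform, at $2\lambda t$, of the measure $e^{\omega(s)-\lambda s^2}P_S(ds)$. It is finite everywhere, hence analytic. By (2), $c=1$ on the support of $T$.

If that support is not discrete, then $c\equiv1$. Uniqueness of the Laplace transform then gives $Q_t=\mathcal N(t,1/(2\lambda))$. Since $\varepsilon_k=o(n)$, the law of $S$ given $T$ is $Q_T$. Therefore $1/(2\lambda)=D^*$, which proves (a).

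Under a second-moment bound, differential entropy is upper semicontinuous for convergence in law. To see this, express it through the divergence from a Laplace law. Hence $X$ achieves capacity.

Let $q$ be the density of $X+Z$, and let $\varphi(x)=-\mathsf E\log q(x+Z)$. The Kuhn–Tucker conditions provide $a\in\mathbb R$ and $\beta\ge0$ such that $\beta(P-\mathsf EX^2)=0$ and
$$\varphi(x)\le a+\beta x^2\quad(x\in\mathcal X),$$
with equality on the support of $X$.

Suppose $\mathcal X$ is unbounded. Since $q$ vanishes at infinity, $\varphi$ tends to infinity, so $\beta>0$ and $\mathsf EX^2=P$. This gives the uniform integrability of $\bar X^2$. For bounded $\mathcal X$ it is trivial.

We have $|\log q(y)|\le K(1+y^2)$. The convolution of $\log q$ with the density of $G$ is thus entire and bounded by $K(1+|z|^2)e^{(\operatorname{Im}z)^2/2}$. Averaging over $J$ shows that $\varphi$ is entire.

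If the support of $X$ is not discrete, then $\varphi(x)=a+\beta x^2$ on all of $\mathbb R$. So, for some polynomial $p$ of degree at most two,
$$\mathsf E\bigl[(\log q+p)(x+Z)\bigr]=0\qquad(x\in\mathbb R).$$
Beurling's form of Wiener's theorem [19] states that the translates of a function in $L^1((1+|y|)^2dy)$ span a dense subspace if its Fourier transform has no real zeros. Applied to the density of $Z$, it gives $\log q=-p$.

Thus $X+Z$ is Gaussian. By Cramér's theorem [20], so are the independent summands $X$ and $Z$. Since $C>0$, the variable $X$ is nondegenerate, and $\mathcal X=\mathbb R$. ∎

Let $g=\tanh$, and define
$$g_S(t)=\int g\,dQ_t,\qquad g_X(x)=\mathsf E\,g(x+Z).$$
Both functions are continuous and strictly increasing. We apply them to vectors componentwise.

**Lemma 4.** *For every random variable $U$,*
$$\operatorname{mmse}(g_S(\hat{\mathbf S})|\mathbf S,U)\le4\bigl[I(\mathbf S;\mathbf Y|U)+I(\mathbf S;U|\mathbf Y)+\varepsilon_k\bigr],\tag{3}$$
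$$\operatorname{mmse}(g_X(\mathbf X)|\mathbf Y,U)\le4I(\mathbf X;\mathbf Y|U)+8\sum_j\mathsf E\,\mathrm{TV}^2\bigl(P_{Z_j|\mathbf X,U,Z^{j-1}},P_Z\bigr).\tag{4}$$

*Proof.* Estimate $g_S(\hat S_i)$ by $\mathsf E[g(S_i)|U,S^{i-1}]$, and compare both with $\mathsf E[g(S_i)|U,\mathbf Y,S^{i-1}]$. By Pinsker's inequality and the chain rule, the two mean squared differences sum over $i$ to at most $2I(\mathbf S;U|\mathbf Y)+2\varepsilon_k$ and $2I(\mathbf S;\mathbf Y|U)$. This gives (3).

For (4), estimate $g_X(X_j)$ by $\mathsf E[g(Y_j)|U,Y^{j-1}]$, and compare both with $\mathsf E[g(Y_j)|U,\mathbf X,Y^{j-1}]$ in the same way. ∎

Let $\mathbf V$ stand for $\mathbf X$ or $\hat{\mathbf S}$, and $g_V$ for $g_X$ or $g_S$. We shall use three elementary remarks.

First, $\operatorname{mmse}(g_V(\mathbf V)|U)=o(n)$ implies $\operatorname{mmse}(\mathbf V|U)=o(n)$. Indeed, take two copies of $\mathbf V$ that are independent given $U$. At a random position their difference tends to zero in probability, and hence in mean square by Lemma 3.

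Second, let $\mathbf 1\{\mathbf V>\theta\}$ be the vector of threshold indicators. If $\theta$ lies outside the support of the limit law, only $o(n)$ components fall near $\theta$ on average. Chebyshev's inequality then gives
$$\operatorname{mmse}(\mathbf 1\{\mathbf V>\theta\}|U)\le K_\theta\operatorname{mmse}(g_V(\mathbf V)|U)+o(n).\tag{5}$$

Third, say that $U$ *resolves* $\mathbf V$ if $H(\mathbf 1\{\mathbf V>\theta\}|U)=o(n)$ for a dense set of $\theta$. In that case, for every $\delta>0$, finitely many such thresholds give a componentwise quantization $\mathbf V'$ with
$$H(\mathbf V'|U)=o(n),\qquad \mathsf E\|\mathbf V-\mathbf V'\|^2\le\delta n+o(n).$$

**Lemma 5.** *The following are equivalent:*

*(a) $\operatorname{mmse}(\mathbf X|\mathbf Y)=o(n)$;*

*(b) $\mathbf Y$ resolves $\mathbf X$;*

*(c) $\operatorname{mmse}(\hat{\mathbf S}|\mathbf X)=o(n)$;*

*(d) $(\mathbf X,\mathbf J)$ resolves $\hat{\mathbf S}$.*

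*Proof.* The implications (a)⇒(b) and (c)⇒(d) follow from Fano's inequality, at thresholds that are not atoms of the limit law.

Assume (b), and apply (3) with $U$ the quantization $\mathbf X'$. We have $I(\mathbf S;\mathbf X'|\mathbf Y)=o(n)$ and
$$I(\mathbf S;\mathbf Y|\mathbf X')\le I(\mathbf X;\mathbf X+\mathbf G|\mathbf X')\le\delta n/2+o(n).$$
Since $\mathbf S$ and $\hat{\mathbf S}$ are independent given $\mathbf X$, it follows that $\operatorname{mmse}(g_S(\hat{\mathbf S})|\mathbf X)\le2\delta n+o(n)$. As $\delta$ is arbitrary, (c) holds.

Assume (d), and apply (4) with $U$ the quantization $\hat{\mathbf S}'$, which is a function of $\mathbf Y$. The first term satisfies
$$I(\mathbf X;\mathbf Y|\hat{\mathbf S}')\le nC-I(\mathbf S;\hat{\mathbf S}')\le\delta'n+o(n),$$
where $\delta'\to0$ with $\delta$ by the continuity of $R$. It remains to show that the sum in (4) is $o(n)$.

Put $U_j=(\mathbf X,\hat{\mathbf S}',Z^{j-1})$. Then $U_j-Z_j-J_j$ is a Markov chain. Because $G_j$ is independent of $(\mathbf X,\mathbf J,G^{j-1})$,
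$$\sum_jI(U_j;Z_j|J_j)\le I(\hat{\mathbf S}';\mathbf G|\mathbf X,\mathbf J)=o(n).$$
Draw $j$ uniformly, and write $\bar U=(j,U_j)$ and $(Z,J)=(Z_j,J_j)$. By Pinsker's inequality,
$$f(z,w):=\mathrm{TV}\bigl(P_{\bar U|Z=z},P_{\bar U|J=w}\bigr)$$
tends to zero in $P_{ZJ}$-probability. The density of $G$ is positive, so $P_Z\times P_J\ll P_{ZJ}$. By convexity,
$$\mathsf E\,\mathrm{TV}(P_{Z|\bar U},P_Z)=\mathsf E\,\mathrm{TV}(P_{\bar U|Z},P_{\bar U})\le\int f\,d(P_Z\times P_J)\to0 .$$
This proves (a). ∎

The implication (a)⇒(c) is the last assertion of Theorem 1.

## V. Functions of an Almost Gaussian Vector

Let $\mathbf A\in\mathbb R^m$ and $\boldsymbol\xi\in\mathbb R^l$ be square integrable, and let $U$ be side information with $h(\mathbf A|U)$ finite. For $0<u\le1$ define
$$\mathbf A_u=\gamma\mathbf A+\mathbf B_\gamma,\qquad\gamma=1/u-1,\qquad\mathcal O=(U,\mathbf A_u),$$
where $\mathbf B$ is an independent Brownian motion. If $\mathbf A$ is Gaussian with covariance $\mathsf I$ given $U$, then its covariance given $\mathcal O$ is $u\mathsf I$. Matrix norms below are Frobenius norms.

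We use the I-MMSE relation [21] and the variance identity of nonlinear filtering [22]:
$$\frac{d}{d\gamma}h(\mathbf A|\mathcal O)=-\tfrac12\operatorname{mmse}(\mathbf A|\mathcal O),\qquad
\frac{d}{d\gamma}\operatorname{mmse}(\boldsymbol\xi|\mathcal O)=-\mathsf E\|\operatorname{Cov}(\boldsymbol\xi,\mathbf A|\mathcal O)\|^2.\tag{6}$$

Put $\boldsymbol\sigma=(\mathbf A-\mathsf E[\mathbf A|\mathcal O])/\sqrt u$, and define
$$F(u)=h(\mathbf A|\mathcal O)-\tfrac m2\log(2\pi eu),\qquad\chi(u)=\frac{\operatorname{mmse}(\mathbf A|\mathcal O)-mu}{u^2},$$
$$\Delta(u)=\mathsf E\|\operatorname{Cov}(\boldsymbol\sigma|\mathcal O)-\mathsf I\|^2,\qquad\Theta(u)=\mathsf E\,D\bigl(P_{\boldsymbol\sigma|\mathcal O}\,\|\,\mathcal N(0,\mathsf I)\bigr).$$
Direct computation from (6) gives
$$2F'=\chi,\qquad\chi'=\Delta/u^2,\qquad\Theta=uF'-F,\qquad\Theta'=\Delta/(2u)\tag{7}$$
(compare [23]). In particular, $F$ is convex and $\Theta$ is nondecreasing.

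Let $d(\mu)$ be the quadratic Wasserstein distance from a real law $\mu$ to the set of Gaussian laws, point masses included. Define
$$V(u)=\operatorname{mmse}(\boldsymbol\xi|\mathcal O),\qquad\Xi(u)=\mathsf E\|\operatorname{Cov}(\boldsymbol\xi|\mathcal O)\|^2,\qquad W(u)=\sum_i\mathsf E\,d^2(P_{\xi_i|\mathcal O}).$$

**Lemma 6.** *There is a function $\mathcal E\ge0$ such that, for $0<\eta\le1$ and almost every $u$,*
$$uV'\le(1+\eta)(V-W)+\frac2\eta\,\mathcal E,\qquad\text{and}\qquad
\int_{u_1}^{u_2}\mathcal E\,du\le5\Bigl(\Theta(u_2)\int_{u_1}^{u_2}\Xi\,du\Bigr)^{1/2}.$$

*Proof.* By (6), $uV'=\mathsf E\|\operatorname{Cov}(\boldsymbol\xi,\boldsymbol\sigma|\mathcal O)\|^2$. Condition on a value of $\mathcal O$ and center $\boldsymbol\xi$. Write $\vartheta=D(P_{\boldsymbol\sigma}\|\mathcal N(0,\mathsf I))$ and $\mathsf M=\operatorname{Cov}\boldsymbol\sigma-\mathsf I$.

Talagrand's inequality [24] provides a standard Gaussian vector $\boldsymbol\sigma'$ such that $\boldsymbol\delta=\boldsymbol\sigma-\boldsymbol\sigma'$ satisfies $\mathsf E\|\boldsymbol\delta\|^2\le2\vartheta$. Since $\operatorname{Cov}\boldsymbol\delta\preceq4\mathsf I+2\mathsf M$,
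$$\|\operatorname{Cov}\boldsymbol\delta\|^2\le8\vartheta+2\|\mathsf M\|\,\|\operatorname{Cov}\boldsymbol\delta\|,$$
and hence $\|\operatorname{Cov}\boldsymbol\delta\|^2\le16\vartheta+4\|\mathsf M\|^2$.

Let $(\tilde{\boldsymbol\xi},\tilde{\boldsymbol\delta})$ be an independent copy of $(\boldsymbol\xi,\boldsymbol\delta)$. The Cauchy–Schwarz inequality gives
$$\|\operatorname{Cov}(\boldsymbol\xi,\boldsymbol\delta)\|^2=\mathsf E\bigl[\langle\boldsymbol\xi,\tilde{\boldsymbol\xi}\rangle\langle\boldsymbol\delta,\tilde{\boldsymbol\delta}\rangle\bigr]\le\|\operatorname{Cov}\boldsymbol\xi\|\,\|\operatorname{Cov}\boldsymbol\delta\|.$$
On the other hand, the linear projection of $\xi_i$ on $\boldsymbol\sigma'$ is Gaussian. Therefore
$$\|\operatorname{Cov}(\xi_i,\boldsymbol\sigma')\|^2\le\operatorname{Var}\xi_i-d^2(P_{\xi_i}).$$

Combine these bounds using $\|x+y\|^2\le(1+\eta)\|x\|^2+(2/\eta)\|y\|^2$, and average over $\mathcal O$. This gives the first claim with $\mathcal E=\sqrt{\Xi\,(16\Theta+4\Delta)}$.

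By (7), $\int_{u_1}^{u_2}(16\Theta+4\Delta)\,du\le24\,\Theta(u_2)$. The second claim follows by Cauchy–Schwarz. ∎

**Lemma 7.** *Consider a sequence of triples $(\mathbf A,\boldsymbol\xi,U)$ with $m,l=O(n)$ and $\boldsymbol\xi\in\{0,1\}^l$. Suppose that $\Theta(1)=o(n)$, and that $V(u)\le Kun+o(n)$ for every fixed $u\le\frac12$. Then $H(\boldsymbol\xi|U)=o(n)$.*

*Proof.* The largest covariance of a Bernoulli($p$) variable with a standard Gaussian is $\phi(\Phi^{-1}(p))$, where $\phi$ and $\Phi$ are the Gaussian density and distribution function. The ratio $\phi(\Phi^{-1}(p))^2/(p(1-p))$ is continuous, is less than one, and vanishes at the endpoints. Its supremum $\rho_0$ is thus less than one, and $V-W\le\rho_0V$ for binary vectors. Fix $\eta$ with $\rho=(1+\eta)\rho_0<1$.

Adjoin to $U$ the observation $\mathbf R_t=t\boldsymbol\xi+\mathbf B'_t$, where $\mathbf B'$ is a further independent Brownian motion. Mark the resulting quantities by the subscript $t$. Since $I(\boldsymbol\xi;\mathbf R_t|U)\le tl/2$, we have $\Theta_t(1)\le tl/2+o(n)$.

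Integrating the bound on $(u^{-\rho}V_t)'$ given by Lemma 6 yields
$$V_t(1)\le u_1^{-\rho}V(u_1)+Ku_1^{-2}\Bigl(\bigl(tn+o(n)\bigr)\int_{u_1}^1\Xi_t\,du\Bigr)^{1/2}.\tag{8}$$
By (6), $\partial_tV_t(u)=-\Xi_t(u)$, so $\int_0^\infty\Xi_t(u)\,dt\le l$.

Fix $t_0>0$, and average (8) over $t\in[t_0e^{-L},t_0]$ with weight $dt/(Lt)$. The average of $t\,\Xi_t$ is at most $l/L$, and $V_t(1)\ge V_{t_0}(1)$. Hence
$$\limsup\frac{V_{t_0}(1)}n\le Ku_1^{1-\rho}+Ku_1^{-2}L^{-1/2}.$$
Letting $L\to\infty$ and then $u_1\to0$ shows that $V_{t_0}(1)=o(n)$. By Fano's inequality,
$$H(\boldsymbol\xi|U)\le t_0l/2+H(\boldsymbol\xi|U,\mathbf R_{t_0})=t_0l/2+o(n).$$
Since $t_0$ is arbitrary, the lemma follows. ∎

## VI. The Converse

Suppose that the optimal sequence is not digital. Pass to a subsequence on which $\operatorname{mmse}(\mathbf X|\mathbf Y)/n$ is bounded away from zero. All four statements of Lemma 5 then fail.

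Define $\mathbf S_u$ and $\mathbf Y_v$ as in Section V, with independent Brownian motions. We derive (i) and (ii) in three steps.

### A. The reconstruction is not discrete

We have
$$h(\mathbf Y|\mathbf Y_v)\le\tfrac n2\log\frac{2\pi ev}{1-v},\qquad h(\mathbf Y|\mathbf Y_v,\mathbf X,\mathbf J)=\tfrac n2\log(2\pi ev).$$
Thus, for $v\le\frac12$,
$$I(\mathbf S;\mathbf Y|\mathbf Y_v)\le I(\mathbf X;\mathbf Y|\mathbf Y_v)\le nv .$$
Apply (3) with $U=\mathbf Y_v$. As $\mathbf S$ is independent of $(\mathbf J,\mathbf Y,\mathbf Y_v)$ given $\mathbf X$, we obtain
$$\operatorname{mmse}(g_S(\hat{\mathbf S})|\mathbf X,\mathbf J,\mathbf Y_v)\le4nv+o(n).$$

Suppose $T$ has discrete support, and let $\theta$ lie outside it. By (5), Lemma 7 applies with $\mathbf A=\mathbf Y$, $U=(\mathbf X,\mathbf J)$, and $\boldsymbol\xi=\mathbf 1\{\hat{\mathbf S}>\theta\}$. Thus $(\mathbf X,\mathbf J)$ resolves $\hat{\mathbf S}$, a contradiction.

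The second alternative of Lemma 3(a) therefore holds. Scale the source so that $D^*=1$. Then
$$\mathsf E\,D\bigl(P_{\mathbf S|\mathbf Y}\,\|\,\mathcal N(\hat{\mathbf S},\mathsf I)\bigr)=o(n).\tag{9}$$

### B. The input is not discrete

In what follows, the $o(n)$ terms are uniform for $u$ bounded away from zero. By (9), $h(\mathbf S|\mathbf Y)=\frac k2\log(2\pi e)+o(n)$. With $\gamma=1/u-1$ we also have
$$I(\mathbf S;\mathbf S_u|\mathbf Y)\le\tfrac k2\log(1+\gamma D_k),\qquad
\mathsf E\|\mathbf S-u(\hat{\mathbf S}+\mathbf S_u)\|^2=ku+o(n).\tag{10}$$
Together with the Gaussian maximum-entropy bound, these imply
$$h(\mathbf S|\mathbf Y,\mathbf S_u)=\tfrac k2\log(2\pi eu)+o(n),\qquad\operatorname{mmse}(\mathbf S|\mathbf Y,\mathbf S_u)=ku+o(n).\tag{11}$$

Now $h(\mathbf S|\mathbf S_u)\le\frac k2\log(2\pi e/\gamma)$ and $I(\mathbf X;\mathbf Y|\mathbf S)=o(n)$. Hence
$$I(\mathbf X;\mathbf Y|\mathbf S_u)\le ku+o(n)\qquad(u\le\tfrac12).\tag{12}$$
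For $U=\mathbf S_u$ the sum in (4) vanishes, so
$$\operatorname{mmse}(g_X(\mathbf X)|\mathbf Y,\mathbf S_u)\le4ku+o(n).$$

Suppose $X$ has discrete support, and let $\theta$ lie outside it. By (5) and (9), Lemma 7 applies with $\mathbf A=\mathbf S$, $U=\mathbf Y$, and $\boldsymbol\xi=\mathbf 1\{\mathbf X>\theta\}$. Thus $\mathbf Y$ resolves $\mathbf X$, again a contradiction. By Lemma 3(b), condition (i) holds.

### C. The reconstruction has a Gaussian component

Renormalize the channel so that $Z=G\sim\mathcal N(0,1)$. It remains to prove that $P_T\ge\alpha\mathcal N(0,\tau)$. We shall show that the $\hat S_i$ are asymptotically Gaussian given a suitable observation $\mathcal O=(\mathbf S_u,\mathbf Y_v)$.

Define
$$\boldsymbol\xi^u=u^{-1}\mathsf E[\mathbf S|\mathbf Y,\mathbf S_u]-\mathbf S_u .$$
By (10), (11), and orthogonality,
$$\mathsf E\|\boldsymbol\xi^u-\hat{\mathbf S}\|^2=o(n).\tag{13}$$
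Let $F,\Theta,V,\Xi,W$, as functions of $(u,v)$, be the quantities of Section V for $\mathbf A=\mathbf Y$, $U=\mathbf S_u$, and $\boldsymbol\xi=\boldsymbol\xi^u$, at observation parameter $v$. By (13), $V\le Kn+o(n)$.

For $L\ge1$, let $\langle\cdot\rangle$ denote the average over $u\in[e^{-L}/2,\,1/2]$ with weight $du/(Lu)$. The constants $K$ below do not depend on $L$. We need three estimates.

*The divergence.* Here $F(u,v)=I(\mathbf X;\mathbf Y|\mathcal O)$. This is nonnegative, convex in $v$, and tends to zero as $v\to0$. By (7) and (12),
$$F(u,\tfrac14)\le\tfrac12F(u,\tfrac12),\qquad\Theta(u,\tfrac12)\le F(u,1)\le ku+o(n).\tag{14}$$

*The growth of $V$ in $v$.* Put $\Psi(u,v)=I(\mathbf S;\mathbf Y|\mathcal O)$. Then $0\le F-\Psi\le I(\mathbf X;\mathbf Y|\mathbf S)=o(n)$, and so $0\le\Psi\le ku+o(n)$.

Let $\chi_1,\Delta_1$ refer to $\mathbf A=\mathbf S$ with side information $\mathbf Y_v$. Let $\chi_0,\Delta_0$ refer to $\mathbf A=\mathbf S$ with side information $\mathbf Y$. By (7) and orthogonality,
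$$2\,\partial_u\Psi=\chi_1-\chi_0=V .$$
Since $\partial_u\Psi-\Psi/u=u\,\partial_u(\Psi/u)$, integration gives
$$\bigl|\langle V\rangle-2\langle\Psi/u\rangle\bigr|\le Kn/L+o(n).$$
With the first inequality in (14), this yields
$$\bigl\langle4V(u,\tfrac14)-2V(u,\tfrac12)\bigr\rangle\le Kn/L+o(n).\tag{15}$$

*The covariance.* The law of total covariance gives
$$u^2\operatorname{Cov}(\boldsymbol\xi^u|\mathcal O)=\operatorname{Cov}(\mathbf S|\mathcal O)-\mathsf E\bigl[\operatorname{Cov}(\mathbf S|\mathbf Y,\mathbf S_u)\,\big|\,\mathcal O\bigr].$$
Subtracting $u\mathsf I$ from both terms on the right shows that
$$\Xi\le2(\Delta_1+\Delta_0)/u^2=2(\chi_1'+\chi_0').$$
By (11), $\chi_0=o(n)$, while $\chi_1=\chi_0+V$. Therefore
$$\langle u\,\Xi\rangle\le Kn/L+o(n).\tag{16}$$

We now combine these estimates. Lemma 6 gives
$$\partial_v(V/v)\le v^{-2}\bigl(\eta V-W+2\mathcal E/\eta\bigr).$$
Integrate over $v\in[\frac14,\frac12]$, average over $u$, and use (14)–(16) and Jensen's inequality. The result is
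$$\Bigl\langle\int_{1/4}^{1/2}W\,dv\Bigr\rangle\le Kn\Bigl(\frac1L+\eta+\frac1{\eta\sqrt L}\Bigr)+o(n).$$

Take $\eta=L^{-1/4}$, and let $L\to\infty$ sufficiently slowly with $k$. In view of (13), we can choose $u$ and $v\in[\frac14,\frac12]$, depending on $k$, so that
$$\sum_i\mathsf E\,d^2(P_{\hat S_i|\mathcal O})=o(n).\tag{17}$$

These conditional laws do not all collapse to points. Given $\mathbf X$, the vectors $\mathbf Y$ and $\mathbf Y_v$ are jointly Gaussian with squared maximal correlation $1-v$. Hence
$$\operatorname{mmse}(\hat{\mathbf S}|\mathcal O)\ge\operatorname{mmse}(\hat{\mathbf S}|\mathbf X,\mathbf Y_v)\ge v\operatorname{mmse}(\hat{\mathbf S}|\mathbf X).$$
Since statement (c) of Lemma 5 fails, the right side is at least $\kappa k$ along a subsequence, for some $\kappa>0$.

Let $M_k$ and $\Sigma_k^2$ be the mean and variance of $\hat S_i$ given $\mathcal O$, at a uniformly drawn position $i$. By Lemma 3, $M_k^2$ and $\Sigma_k^2$ are uniformly integrable. Along a further subsequence, $(M_k,\Sigma_k)$ thus converges in law to a pair $(M,\Sigma)$ with $\mathsf E\Sigma^2\ge\kappa$. By (17), $P_T$ is the mixture $\mathsf E\,\mathcal N(M,\Sigma^2)$.

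For some finite $a$, the event $\{|M|\le a,\ 1/a\le\Sigma^2\le a\}$ has positive probability. On this event the density of $\mathcal N(M,\Sigma^2)$ at $t$ is at least
$$(2\pi a)^{-1/2}e^{-a^3}e^{-at^2}.$$
Hence $P_T\ge\alpha\,\mathcal N(0,1/(2a))$ for some $\alpha>0$. This is (ii), and completes the proofs of Theorem 1 and Corollary 2. ∎

## VII. Conclusion

For the sources and channels of Section II, we have determined exactly when the Shannon limit can be reached by a scheme that is not digital. The channel must be the Gaussian channel with only a power constraint. The source must meet the Shannon lower bound, with an optimal reconstruction law that contains a Gaussian mixture component. When both conditions hold, a superposition of coded and uncoded transmission is optimal and improves with the channel. When either fails, every optimal scheme is digital, and its distortion cannot fall below $D^*$ at any finite signal-to-noise ratio.

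## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.

[2] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, 1965.

[3] S. Bross, A. Lapidoth, and S. Tinguely, "Superimposed coded and uncoded transmissions of a Gaussian source over the Gaussian channel," *Proc. ISIT*, 2006; arXiv:cs/0601028.

[4] S. Shamai, S. Verdú, and R. Zamir, "Systematic lossy source/channel coding," *IEEE Trans. Inf. Theory*, 1998.

[5] U. Mittal and N. Phamdo, "Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications," *IEEE Trans. Inf. Theory*, 2002.

[6] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, 2003.

[7] P. Minero, S. H. Lim, and Y.-H. Kim, "Hybrid coding: An interface for joint source-channel coding and network communication," arXiv:1306.0530.

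[8] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, 2006.

[9] K. Khezeli and J. Chen, "A source-channel separation theorem with application to the source broadcast problem," *IEEE Trans. Inf. Theory*, 2016.

[10] Y. Kochman, O. Ordentlich, and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979.

[11] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, 1971.

[12] J. Fahs and I. Abou-Faycal, "On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints," *IEEE Trans. Inf. Theory*, 2018.

[13] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inf. Theory*, 1994.

[14] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, 1985.

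[15] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[17] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[18] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, 1974.

[19] H. Reiter and J. D. Stegeman, *Classical Harmonic Analysis and Locally Compact Groups*, 2nd ed., Oxford, 2000.

[20] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Math. Z.*, 1936.

[21] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[22] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[23] R. Eldan and D. Mikulincer, "Stability of the Shannon–Stam inequality via the Föllmer process," *Probab. Theory Relat. Fields*, 2020.

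[24] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
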